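# A Dichotomy for Type-0 Metaqueries of Bounded Arity, and the Complexity of Acyclic Metaquerying

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metaquery is a rule template containing predicate variables. The metaquerying problem asks whether some instantiation of it has confidence, cover or support above a threshold on a given database. Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli proved the problem $NP^{PP}$-complete for confidence and $NP$-complete for the other two indices. They found one tractable case: acyclic metaqueries under type-0 instantiations, with threshold 0.

We determine all tractable classes of bounded arity under type-0 instantiations, with the threshold given in the input. For each index we define an explicit width of a metaquery. Assuming $FPT\ne W[1]$, a recursively enumerable class of bounded arity is solvable in polynomial time if and only if it is fixed-parameter tractable, and if and only if its width is bounded.

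We also settle the acyclic cases left open by those authors, for every fixed rational threshold in $(0,1)$. With unrestricted arity, confidence is $NP^{PP}$-complete under all three instantiation types. Cover and support are $NP$-complete under type 0, already for arity two.

## 1 Introduction

Many regularities in a database involve several tables at once. Metaqueries, introduced by Shen et al. [15], let a user describe the shape of such a regularity and leave the choice of tables to the system. For instance, one answer to the metaquery

$$R(X,Z)\leftarrow P(X,Y),Q(Y,Z)$$

might be the rule

$$\mathit{livesIn}(X,Z)\leftarrow \mathit{worksFor}(X,Y),\mathit{basedIn}(Y,Z).$$

Answers are judged by plausibility indices. *Confidence* is the fraction of solutions of the body that satisfy the head. *Cover* is the fraction of head tuples that the body derives. *Support* is the largest fraction of a body relation that takes part in solutions of the body.

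Ben-Eliyahu-Zohary and Gudes [3] showed that metaquerying is $NP$-hard; see [2, 4] for further work on semantics and algorithms. The closest work to ours is that of Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [1]. They defined three instantiation types and proved that the combined complexity is $NP^{PP}$-complete for confidence and $NP$-complete for cover and support. They also proved that acyclic type-0 metaquerying with threshold 0 is $LOGCFL$-complete. This gives no tractable case with a positive threshold, and two rows of their summary table, both on acyclic metaqueries, are marked open.

For conjunctive queries of bounded arity, the tractable classes have since been identified. Grohe [12] did so for evaluation, Dalmau and Jonsson [7] for counting solutions, and Chen and Mengel [5] for counting answers (see also [9]). These theorems do not decide the complexity of metaquerying. Here a count is maximized over all instantiations, so a reduction cannot choose which rule is evaluated. Moreover, confidence is a quotient of two counts, and their hardness may cancel. To our knowledge, no such classification was known for any of the three indices.

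We give one for each index, for type-0 instantiations and bounded arity, assuming $FPT\neq W[1]$. It covers every recursively enumerable class, and symbols may repeat freely in a metaquery. Roughly, two things must be bounded: the treewidth of a suitable core, and the number of predicate variables connected to the literal being measured. The exception is a family of degenerate metaqueries, whose best index value is always 0 or 1, and for which only the treewidth matters.

Section 2 recalls metaqueries and indices. Section 3 defines the widths, states the classification (Theorem 3.8) and proves its lower bounds. It then closes the two open rows of [1], showing in particular that their $NP^{PP}$-completeness theorem holds for acyclic metaqueries and any fixed rational threshold in $(0,1)$. Section 4 gives the polynomial-time algorithms, which need no complexity assumption. Section 5 summarizes the results in a table.

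## 2 Metaquerying

### 2.1 Syntax and semantics

A database $\mathbf{DB}$ is a finite collection of named finite relations, each of arity at least 1. We view it as a set of *facts* $r(c_1,\dots,c_n)$.

A *literal* has the form $s(X_1,\dots,X_n)$. Its *symbol* $s$ is a relation name or a predicate variable, and the $X_i$ are ordinary variables, not necessarily distinct. Every symbol has a single arity. A *metaquery* $\mathbf{MQ}$ has the form $H\leftarrow B$, where $H$ is a literal and $B$ is a nonempty finite set of literals. The database is assumed to contain the relation names used in $\mathbf{MQ}$.

**Definition 2.1** ([1]) A *type-0 instantiation* $\sigma$ replaces each predicate variable by a relation name of $\mathbf{DB}$ of the same arity. A *type-1* instantiation may also permute the arguments of each literal whose symbol is a predicate variable. A *type-2* instantiation may in addition use names of larger arity, filling the extra positions with new variables.

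Except in Theorem 3.16, "instantiation" means type-0 instantiation.

For a set $S$ of literals, $pv(S)$, $var_o(S)$ and $var(S)$ denote its predicate variables, its ordinary variables and their union. The *components* of $S$ are obtained by linking literals that share an *ordinary* variable. The *pattern* of a literal or fact consists of its arity and the equalities among its arguments. A *match* of $\sigma(S)$ is an assignment of constants to $var_o(S)$ that turns every literal into a fact.

### 2.2 Plausibility indices

Throughout, $A$ denotes $B\cup\{H\}$ when the index is confidence or cover, and $B$ when it is support.

**Definition 2.2** ([1]) The confidence $cnf(\sigma,\mathbf{DB})$ is the fraction of matches of $\sigma(B)$ that extend to matches of $\sigma(B\cup\{H\})$.

For $L\in A$, let $fr(\sigma,L,\mathbf{DB})$ be the fraction of matches of $\sigma(L)$ that extend to matches of $\sigma(A)$. The cover $cvr$ and the support $sup$ are the maximum of $fr(\sigma,L,\mathbf{DB})$ over all *targets* $L$. For cover the only target is $H$. For support every literal of $B$ is a target. A fraction $0/0$ is read as 0.

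We write $opt_I(\mathbf{DB})$ for the maximum of the index $I$ over all instantiations of $\mathbf{MQ}$. For support, the head matters only in that some relation must be available for it. We take this for granted, adding an empty relation in reductions if necessary.

## 3 Complexity of metaquerying

### 3.1 Preliminaries

**Definition 3.1** A *homomorphism* from a set $S$ of literals to a set $S'$ of literals or facts maps predicate variables to symbols and ordinary variables to ordinary variables or constants. It fixes relation names and sends every member of $S$ to a member of $S'$. We write $S\to S'$ if one exists.

The graph $G(S)$ has vertex set $var(S)$, and two variables are adjacent when they occur in a common literal. Its treewidth is $tw(S)$.

For $F\subseteq var(S)$, $core(S,F)$ is an inclusion-minimal subset of $S$ to which $S$ has a homomorphism fixing $F$ pointwise.

As usual, the core is unique up to isomorphism, $S$ retracts onto it, and each of its endomorphisms that fixes $F$ is an automorphism. The same holds for an endomorphism that permutes $F$, since some power of it fixes $F$.

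The *canonical database* $K(S)$ is $S$ with its ordinary variables read as constants and its predicate variables as names. A database is *coloured by $S$* if it comes with a map $\pi$ that sends constants to ordinary variables, names to symbols and facts to literals of $S$, and that fixes the relation names of $S$.

We use three standard operations on databases (cf. [14]).

- The *sum* $D\sqcup D'$ makes the constants disjoint and shares the names.
- A *blow-up* replaces each constant by some positive number of copies, and each fact by all facts over the copies. Its matches are exactly the lifts of the original matches.
- For the *product*, let the names of $\Lambda$ be the symbols of $A$. Let each name $r$ of $D$ have a colour $\pi(r)$, which is a symbol of $A$ of the same arity and equals $r$ if $r$ is a relation name of $A$. In $\Lambda\times D$, the name $r$ denotes the coordinatewise product of $\pi(r)$ in $\Lambda$ and $r$ in $D$.

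A match in a product is a pair of matches, and it extends to the head iff both of them do. Hence

$$cnf(\sigma,\Lambda\times D)=cnf(\pi\sigma,\Lambda)\cdot cnf(\sigma,D).\tag{1}$$

A *binary CSP on a graph* gives each vertex a finite nonempty domain and each edge a set of allowed pairs of values. We take the domains to be disjoint.

**Theorem 3.2** ([12, 13]) *Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Unless $FPT=W[1]$, solvability of binary CSPs on graphs in $\mathcal G$ is not fixed-parameter tractable, with the graph as parameter.*

We also use MULTICOLOURED CLIQUE: given a graph with vertex classes $U_1,\dots,U_m$, is there a clique meeting every class? This problem is $W[1]$-hard with parameter $m$ [10]. By padding, we may increase $m$ at will and make all classes the same size.

The next construction is that of [12], applied to both sorts of variables. Let $S=core(S,F)$ and let $\mathcal I$ be a binary CSP on $G(S)-F$. For each literal of $S$, take every assignment of values to its variables outside $F$ that satisfies the constraints among them, and form the resulting fact. Values of predicate variables serve as names, and members of $F$ stand for themselves. These facts form a database $D(\mathcal I)$, coloured by $S$. It has polynomial size when the arity is bounded.

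**Lemma 3.3** *If $\mathcal I$ is solvable, there is a homomorphism $\psi:S\to D(\mathcal I)$ with $\pi\psi=id$. Conversely, if there is a homomorphism $\varphi:S\to D(\mathcal I)$ such that $\pi\varphi$ permutes $F$, then $\mathcal I$ is solvable.*

**Proof.** Solutions are exactly the homomorphisms $\psi$ with $\pi\psi=id$. In the converse, $\pi\varphi$ is an automorphism, so we can take $\psi=\varphi(\pi\varphi)^{-1}$. □

### 3.2 Complexity measures

For a class $\mathcal C$ of metaqueries and an index $I$, the problem $\langle\mathcal C,I\rangle$ is the following. Given $\mathbf{MQ}$, promised to lie in $\mathcal C$, a database $\mathbf{DB}$ and a rational $k\in[0,1)$ in binary, is $opt_I(\mathbf{DB})>k$? The parameter is the size of $\mathbf{MQ}$.

The value $opt_I$ is a rational with polynomially many bits, so binary search computes it exactly with polynomially many such questions.

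We now define the widths, starting with confidence. Let $A_0$ be the component of $H$ in $A$, and put

$$B_0=A_0\cap B,\qquad \Pi=pv(A_0).$$

If $\sigma(B)$ has a match, the other components cancel, and the confidence equals that of $\sigma(H\leftarrow B_0)$. A rule is a *tautology* if some substitution for the variables occurring only in its head turns the head into a body atom.

**Definition 3.4** $\mathbf{MQ}$ is *degenerate for confidence* if $B_0=\emptyset$, or if there is an instantiation $\tau$ over $K(A)$ such that $\tau(B)$ has a match in $K(A)$ and $\tau(\mathbf{MQ})$ is a tautology. In that case its *$cnf$-width* is $tw(core(A,\emptyset))$. Otherwise its $cnf$-width is

$$\max\{\,|\Pi|,\ tw(core(A,var(A_0)))\,\}.$$

For cover and support we need two further notions. A target $L$ is *collapsible* if its component contains at most one relation name, and some map of ordinary variables sends the argument list of every literal of the component to that of $L$. The map is forced, so this can be tested in polynomial time. For such $L$, let $A/L$ be the result of identifying, throughout $A$, all symbols of that component. If one of them is a relation name, it is the one kept.

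A target $L'$ *dominates* a target $L$ if they have the same pattern and some endomorphism $\varphi$ of $A$ sends the symbol of $L'$ to that of $L$ and maps $var_o(L')$ onto $var_o(L)$. This preorder is a one-sided version of the renaming equivalence of [6]. The atoms $\sigma(L)$ and $\sigma\varphi(L')$ have equally many matches. Also, $\nu\mapsto\nu\varphi$ injects the extendable matches of the first into those of the second. Thus

$$fr(\sigma,L,\mathbf{DB})\le fr(\sigma\varphi,L',\mathbf{DB}).\tag{2}$$

A target is *maximal* if it dominates every target that dominates it. Put $A_L=core(A,var(L))$.

**Definition 3.5** Let $I\in\{cvr,sup\}$. $\mathbf{MQ}$ is *degenerate for $I$* if $A/L\to A$ for some collapsible target $L$. In that case its *$I$-width* is $tw(core(A,\emptyset))$. Otherwise its $I$-width is the least $w$ such that, for every maximal target $L$:

- $tw(A_L)\le w$, and
- the component of $L$ in $A_L$ has at most $w$ predicate variables.

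All these notions are computable from $\mathbf{MQ}$.

**Example 3.6** The acyclic metaquery

$$h(X)\leftarrow e(X,Y),P_1(Y),\dots,P_n(Y)$$

has width 1 for cover and support, since the cores retain only one $P_i$. Its $cnf$-width is $n$. On the other hand,

$$h(X)\leftarrow h(X),P_1(X,Y_1),a_1(Y_1),\dots,P_n(X,Y_n),a_n(Y_n)\tag{3}$$

is degenerate for confidence and has $cnf$-width 2, while its $cvr$-width is at least $n$. For $n\ge2$, the chain

$$R(X_0,X_n)\leftarrow P_1(X_0,X_1),\dots,P_n(X_{n-1},X_n)$$

has width at least $n$ for all three indices.

**Proposition 3.7** *If $\mathbf{MQ}$ is degenerate for $I$, then $opt_I(\mathbf{DB})$ is 1 if $A\to\mathbf{DB}$, and 0 otherwise.*

**Proof.** A positive index value always gives $A\to\mathbf{DB}$. Conversely, let $\psi:A\to\mathbf{DB}$.

Consider confidence. If $B_0=\emptyset$, then $\psi$ itself gives confidence 1. Otherwise $\psi\tau$, with $\tau$ as in Definition 3.4, gives a tautology whose body has a match.

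For cover and support we obtain $A/L\to\mathbf{DB}$. Under the corresponding instantiation, every match of $L$ extends to its component by collapsibility, and the other components have matches. □

### 3.3 Combined complexity

**Theorem 3.8** *Assume $FPT\ne W[1]$. Let $I\in\{cnf,cvr,sup\}$, and let $\mathcal C$ be a recursively enumerable class of metaqueries of bounded arity. Under type-0 instantiations, the following are equivalent:*

1. *$\langle\mathcal C,I\rangle$ is solvable in polynomial time;*
2. *$\langle\mathcal C,I\rangle$ is fixed-parameter tractable;*
3. *$\mathcal C$ has bounded $I$-width.*

Clearly statement 1 implies statement 2, and Section 4 shows that 3 implies 1. In the rest of this subsection we prove that 2 implies 3.

Let $a$ bound the arity. We say that a problem *reduces to* $\mathbf{MQ}$ if it can be solved with an oracle for the function $opt_I$ of $\mathbf{MQ}$ in time $f(\mathbf{MQ})\,n^{O(1)}$. Here $n$ is the input size, $f$ is computable and the exponent depends only on $a$. All our reductions are uniform in $\mathbf{MQ}$.

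#### Confidence

Let $\mathbf{MQ}$ be nondegenerate for confidence. In particular, it is not itself a tautology. Let $C_1,\dots,C_c$ be the components of $B_0$. Each of them shares an ordinary variable with $H$. Put $V=var_o(B_0)$, $v=|V|$ and $v_i=|var_o(C_i)|$.

An instantiation by symbols of $A$ is *proper* if it permutes $\Pi$. The following lemma, together with (1), lets us suppress all other instantiations.

**Lemma 3.9** *Given $\mathbf{MQ}$ and a rational $\varepsilon>0$, one can compute a database $\Lambda$, whose names are the symbols of $A$, such that $cnf(id,\Lambda)>0$ and*

$$cnf(\tau,\Lambda)\le\varepsilon\cdot cnf(id,\Lambda)\quad\text{for every improper }\tau.$$

**Proof.** Let $\mathcal T$ be the set of improper $\tau$ with $cnf(\tau,K(A))>0$, and fix $\tau\in\mathcal T$. By nondegeneracy, $\tau(\mathbf{MQ})$ is not a tautology. Some $P\in\Pi$ lies outside $\tau(\Pi)$, and so does not occur in $\tau(A_0)$. We construct databases $\Gamma_{\tau,N}$ on which, as $N\to\infty$, the confidence of $id$ tends to 1 while that of $\tau$ stays bounded away from 1.

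*Case 1: $P$ is the symbol of $H$.* Take $K(\tau(B_0))$ and add a new constant $z$ with facts $s(z,\dots,z)$ for all symbols $s$. Then let $P$ hold of all tuples. On this database $id$ has confidence 1. The identity match of $\tau(B_0)$ does not extend to $\tau(H)$, so $\tau$ has confidence less than 1. We use this database for every $N$.

*Case 2: $P$ is not the symbol of $H$.* Then $P$ occurs in $B_0$. For $X\in V$, let $dist(X)\le\infty$ be the distance in $G(B_0)-\Pi$ from $X$ to the arguments of the literals with symbol $P$. Choose a variable $Y\in V$ of the head for which $d=dist(Y)$ is least. This number is finite.

Form a database on the constants $\{0,\dots,d\}\cup V$ with these facts:

- the atoms of $\tau(B_0)$;
- $P(0,\dots,0)$;
- $s(\mathbf t)$, for every symbol $s\ne P$ and every tuple $\mathbf t$ over $\{0,\dots,d\}$ whose entries differ by at most 1;
- the image of $H$ under every map of its ordinary variables into $V\cup\{d\}$ that sends $Y$ to $d$.

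Give the constant $i$ level $i$, and give the constants in $V$ level $d+1$. Let $\Gamma_{\tau,N}$ be the blow-up with $N^{\min(l,d)}$ copies of each constant of level $l$.

Within a fact the levels differ by at most 1, and the only $P$-fact is at level 0. So every match $\mu$ of $B_0$ sends each $X$ to a level at most $dist(X)$. The number of lifts of $\mu$ is therefore $N^e$, where

$$e=\sum_{X\in V}\min(\mathrm{level}(\mu X),d)\ \le\ \sum_{X\in V}\min(dist(X),d).$$

The match $X\mapsto\min(dist(X),d)$ attains this bound. Any match attaining it sends $Y$ to $d$ and every other head variable in $V$ into $V\cup\{d\}$, and hence extends to $H$. The whole body has a match at the constant 0. Thus the confidence of $id$ tends to 1.

Now consider the identity match of $\tau(B_0)$. Fix a position of $Y$ in $H$. Every fact with the constant $Y$ in that position belongs to $\tau(B_0)$. Since $\tau(\mathbf{MQ})$ is not a tautology, the match does not extend to $\tau(H)$. It has $N^{dv}$ lifts, and no match has more. So the confidence of $\tau$ is at most $1-(d+1+v)^{-v}$. This completes Case 2.

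Let $\Gamma$ be the product of the $\Gamma_{\tau,N}$ over $\tau\in\mathcal T$. By (1), for large $N$ we have $cnf(id,\Gamma)>cnf(\tau,\Gamma)$ for all $\tau\in\mathcal T$. Since $cnf(id,K(A))>0$, the database $\Lambda=K(A)\times\Gamma^j$ works for large $j$. If $\mathcal T$ is empty, take $\Lambda=K(A)$. Suitable $N$ and $j$ can be found by search. □

Given $\Lambda$, let $\gamma>0$ denote the maximum of $cnf(\tau,\Lambda)$ over proper $\tau$.

Two of the reductions use the following database $E$. It is the sum of the databases $K(\tau(B_0))$, over all arity-preserving permutations $\tau$ of $\Pi$, and of one constant $z$ with facts $s(z,\dots,z)$ for all symbols $s$.

Let $W=E\sqcup\Delta$, where $\Delta$ is a possibly empty database in which symbols of equal arity denote the same relation. For proper $\tau$, let $y_i$ be the number of matches of $\tau(C_i)$ in $W$, and let $x$ be the number of matches of $\tau(B_0)$ in $W$ that extend to $\tau(H)$. By symmetry these numbers do not depend on $\tau$. The constant $z$ gives $x\ge1$. The identity match in the summand $K(B_0)$ does not extend, so $x<\prod_j y_j$. If $N$ is at least the number of constants of $W$, it follows that

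$$0<\frac{x}{N^v}<\prod_{j}\frac{y_j}{N^{v_j}}\le\frac{y_i}{N^{v_i}}\le 1\qquad(1\le i\le c).\tag{4}$$

The *full database* on $N$ constants contains all possible facts over them. Since $A_0$ and each $C_i$ are connected, the counts $x$ and $y_i$ are additive over sums.

**Lemma 3.10** *If $m=|\Pi|\ge2$, then MULTICOLOURED CLIQUE with $m$ classes reduces to $\mathbf{MQ}$.*

**Proof.** Let $\Pi=\{P_1,\dots,P_m\}$. We use a name $(P_i,u)$ of colour $P_i$ for each $u\in U_i$. Every other symbol is its own single name.

A *pair* is a set of two vertices from different classes. If no $C_i$ contains all of $\Pi$, *mark* the pairs that are edges. Otherwise mark the pairs that are not edges. A vertex is *consistent* with a pair if the pair contains no other vertex of its class.

Consider each pair $p$ and each $R\subseteq\{1,\dots,m\}$ such that $m-|R|$ is even if $p$ is marked and odd if it is not. For each such $(p,R)$ create a copy of $E$. In that copy, give the $P_i$-facts to the name $(P_i,u)$ exactly when $i\in R$ and $u$ is consistent with $p$. Let $N$ be the total number of constants in the copies. Let $D$ be the sum of the copies and the full database on $N$ constants.

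Suppose $\pi\sigma$ is proper. Then $\sigma|_\Pi$ picks one vertex from each class. For $J\subseteq\{1,\dots,m\}$, we count the copies that contain the picked names of all classes in $J$.

- If $|J|<m$, exactly $2^{m-|J|-1}$ sets $R\supseteq J$ have either given parity. The number of pairs consistent with these picks depends only on $|J|$, because the classes have equal size. So the count does not depend on the picks or the marks.
- If $|J|=m$, the count is the number $e$ of marked pairs among the picked vertices.

Consequently

$$cnf(\sigma,D)=f(e):=\frac{N^v+ex}{\prod_{i}(N^{v_i}+z_iy_i)},$$

where $x$ and $y_i$ refer to $E$. Here $z_i=e$ if $C_i$ contains all of $\Pi$, and otherwise $z_i$ is a known number independent of $\sigma$.

If no $C_i$ contains all of $\Pi$, then $f$ is strictly increasing. If some $C_i$ does, then $(N^v+ex)/(N^{v_i}+ey_i)$ is strictly decreasing in $e$ by (4), and hence so is $f$. In both cases, $f(e)$ equals the maximum $f^*$ of $f$ on $\{0,\dots,\binom m2\}$ exactly when the picks form a clique.

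The full summand ensures $cnf(\sigma,D)\ge2^{-v}$. Take $\Lambda$ from Lemma 3.9 with $\varepsilon=2^{-v}$. By (1), the optimum on $\Lambda\times D$ is attained with $\pi\sigma$ proper. Every proper $\pi\sigma$ can be combined with every choice of vertices. So the optimum equals $\gamma f^*$ iff a clique exists. □

**Lemma 3.11** *Binary CSP on $G(B_0)-\Pi$ reduces to $\mathbf{MQ}$.*

**Proof.** We first show how to count the matches of $B_0$ in any $W=E\sqcup\Delta$ as above. Let $N$ be the number of constants of $W$. For $t=1,\dots,c+2$, let $D_t$ be the sum of $W$ and $t$ full databases on $N$ constants. Put $\xi=x/N^v$ and $Q(t)=\prod_i(t+y_i/N^{v_i})$. Every proper $\tau$ satisfies

$$cnf(\tau,D_t)=\frac{t+\xi}{Q(t)}\ge(c+3)^{-c}.$$

Take $\Lambda$ for $\varepsilon=(c+3)^{-c}$. Then $opt_{cnf}(\Lambda\times D_t)=\gamma(t+\xi)/Q(t)$. The oracle therefore supplies $c+2$ linear equations in $\xi$ and the coefficients of the monic polynomial $Q$.

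Let $(\xi',Q')$ be any solution, with $Q'$ monic of degree $c$. The polynomials $(t+\xi)Q'$ and $(t+\xi')Q$ agree at $c+2$ points, so they are equal. By (4), $t+\xi$ is coprime to $Q$, and hence $Q'=Q$. Thus we can compute $N^vQ(0)$, which is the number of matches of $B_0$ in $W$.

We finish by inclusion and exclusion, as in [7]. Given the CSP, call two values *compatible* if they belong to adjacent variables and form an allowed pair. For $S\subseteq V$, let the constants of $\Delta_S$ be the values of the variables in $S$. Let every symbol hold of exactly those tuples whose entries are pairwise equal or compatible. If $M_S$ is the number of matches of $B_0$ in $E\sqcup\Delta_S$, then

$$\sum_{S\subseteq V}(-1)^{v-|S|}M_S$$

counts the matches in $E\sqcup\Delta_V$ whose image meets all $v$ domains.

Every solution of the CSP is such a match. Conversely, such a match induces a bijection of $V$ that preserves adjacency, that is, an automorphism of the graph. Its image therefore satisfies the constraint on every edge. So the sum is positive iff the CSP is solvable. □

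**Lemma 3.12** *Let $F=var(A_0)$ and $A^\circ=core(A,F)$. Binary CSP on $G(A^\circ)-F$ reduces to $\mathbf{MQ}$.*

**Proof.** Let $\mathcal I$ be an instance, and let $n$ be the number of constants of $D(\mathcal I)$. Obtain $D$ by blowing up each constant in $var_o(A_0)$ to $n$ copies. Take $\Lambda$ for $\varepsilon=\frac12(|F|+1)^{-v}$. We show that $\mathcal I$ is solvable iff

$$opt_{cnf}(\Lambda\times D)>\varepsilon\cdot cnf(id,\Lambda).$$

($\rightarrow$) Compose a retraction $\rho:A\to A^\circ$ with the homomorphism $\psi$ of Lemma 3.3. This gives an instantiation $\sigma$ that fixes $\Pi$ and whose body has a match. Of the at most $((|F|+1)n)^v$ matches of $B_0$, the $n^v$ lifts of the identity extend to $H$. So $cnf(\sigma,D)\ge2\varepsilon$.

The instantiation $\pi\sigma$ fixes $\Pi$. Its body has a match in $\Lambda$, obtained by composing $\rho$ with a match of $A$. Hence $cnf(\pi\sigma,\Lambda)=cnf(id,\Lambda)$, and (1) applies.

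($\leftarrow$) An instantiation $\sigma$ above the threshold has $\pi\sigma$ proper and $cnf(\sigma,D)>0$. It yields $\varphi:A^\circ\to D(\mathcal I)$ such that $\theta=\pi\varphi$ permutes $\Pi$. Choose $j\ge1$ such that $\theta^j$ fixes $\Pi$. Then $\varphi\theta^{j-1}$ is a homomorphism fixing $\Pi$. The ordinary variables of $A_0$ occur nowhere else, and the literals of $A_0$ are facts of $D(\mathcal I)$. We may therefore redefine this homomorphism to be the identity on $A_0$. It now fixes $F$, and Lemma 3.3 gives a solution. □

#### Cover and support

Let $\mathbf{MQ}$ be nondegenerate for $I\in\{cvr,sup\}$. Fix a maximal target $L$, with symbol $s$ and $\ell$ ordinary variables. Call a database $D$ *admissible* if:

- it is coloured by $A_L$, and some fact has colour $L$;
- $s$ is the only name of colour $s$;
- distinct constants in the same fact have distinct colours.

A match of an atom with the pattern of $L$ is *principal* if the colours of its values are exactly $var_o(L)$. Let $g(D)$ be the largest number of principal matches of $\sigma(L)$ that extend to $\sigma(A)$, over all $\sigma$ that give $L$ the name $s$.

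**Lemma 3.13** *Computing $g(D)$ for admissible $D$ reduces to $\mathbf{MQ}$.*

**Proof.** Let $D$ have $n$ facts, and let $p$ be the number of principal matches of $L$ under the name $s$. Then $1\le p\le n$. Put $\beta=a^a$, which bounds the number of patterns of any one arity. Put $q=3n(n+\beta)$ and $N=q^2$. We build $D'$ in two steps.

1. Make $N$ copies of each constant whose colour is in $var_o(L)$. Replace each fact by all facts obtained by choosing one copy for each of its distinct constants. This preserves patterns. A lift of a match of a target extends to $\sigma(A)$ iff the match itself does.
2. Consider each name $r$ and pattern $e$ such that an atom with this name and pattern has a match in $D$, except for $s$ with the pattern of $L$. If $e$ has $j$ distinct entries, add $qN^j$ *dummy* facts with name $r$ and pattern $e$, each on its own new constants.

There is a name-preserving map of $D'$ into $D$, so the dummy facts do not change which lifts extend.

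Suppose that a dummy fact with exactly the pattern of a target $L'$ extends to a match of $\sigma(A)$. The whole component of $L'$ is then mapped to that fact. So $L'$ is collapsible, and mapping on to $D$ and taking colours gives $A/L'\to A$. This contradicts nondegeneracy. Hence no such dummy fact extends.

Let $\sigma(L')$ have name $r$ and a pattern $e$ with $j$ distinct entries, and suppose it has a match. At most $nN^j$ of its matches are lifts. At most $\beta qN^{j-1}$ are dummy facts with more equalities than $e$. Put $\delta=(n+\beta)/q=1/(3n)$. If $(r,e)$ is not the name $s$ with the pattern of $L$, there are also $qN^j$ matches that do not extend, and so $fr(\sigma,L',D')\le\delta$.

In the remaining case, let $g'$ be the number of extendable principal matches of $\sigma(L')$ in $D$. A principal match has $N^\ell$ lifts, and any other has at most $N^{\ell-1}$. After division by $N^\ell$, the numerator of $fr(\sigma,L',D')$ lies in $[g',g'+\delta]$ and its denominator in $[p,p+\delta]$. The fraction is therefore within $\delta$ of $g'/p$.

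If $g'>0$, composing an extension with $\pi$ shows that $L'$ dominates $L$. By maximality, $L$ dominates $L'$. The injection used for (2) preserves principal matches, so $g'\le g(D)$. Equality is attained for $L'=L$ and a suitable $\sigma$. Thus $g(D)$ is the integer nearest to $p\cdot opt_I(D')$. □

**Lemma 3.14** *Binary CSP on $G(A_L)-var(L)$ reduces to $\mathbf{MQ}$.*

**Proof.** The database $D(\mathcal I)$ is admissible. An extension of a principal match is a homomorphism whose composition with $\pi$ permutes $var(L)$. By Lemma 3.3, $g(D(\mathcal I))\ge1$ iff $\mathcal I$ is solvable. Apply Lemma 3.13. □

**Lemma 3.15** *Let $P_1,\dots,P_m$, with $m\ge2$, be the predicate variables other than $s$ in the component of $L$ in $A_L$. Then MULTICOLOURED CLIQUE with $m$ classes reduces to $\mathbf{MQ}$.*

**Proof.** We may assume that the graph has an edge and that all edges join different classes. Use names $(P_i,u)$ as in Lemma 3.10. For each edge take a copy of $K(A_L)$, and give its $P_i$-facts to all names $(P_i,u)$ with $u$ consistent with that edge. The sum $D$ of these copies is admissible. Put $\kappa=g(K(A_L))\ge1$.

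Suppose a principal match extends under $\sigma$. Composing the extension with $\pi$ gives an automorphism of $A_L$ that fixes $s$ and preserves the component of $L$. It therefore permutes $P_1,\dots,P_m$, and so $\sigma$ picks one vertex from each class. The component is mapped into a single copy and uses all the picked names. Hence both ends of that copy's edge are picked.

Projecting by $\pi$ shows that each copy contains at most $\kappa$ extendable principal matches. Thus $g(D)<\kappa\binom m2$ if there is no clique.

If there is a clique, take an instantiation attaining $\kappa$ on $K(A_L)$, and replace each name $P_i$ by the name of the clique's vertex in $U_i$. Each of the $\binom m2$ copies belonging to the clique then contributes $\kappa$. Apply Lemma 3.13. □

**Proof of Theorem 3.8, statement 2 implies statement 3.** Suppose the width is unbounded.

If it is unbounded on the degenerate members of $\mathcal C$, then Proposition 3.7 and Lemma 3.3 reduce binary CSP on the graphs $G(core(A,\emptyset))$ to $\langle\mathcal C,I\rangle$. These graphs have unbounded treewidth.

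Otherwise the width is unbounded on the nondegenerate members. For confidence, deleting $\Pi$ separates $A_0$ from the rest of $A^\circ$, so

$$tw(A^\circ)\le|\Pi|+\max\{tw(G(B_0)-\Pi)+a,\ tw(G(A^\circ)-F)\}.$$

Hence $m$ is unbounded in Lemma 3.10, or the treewidth is unbounded in Lemma 3.11 or Lemma 3.12. For cover and support we have $|var(L)|\le a+1$. Hence the treewidth is unbounded in Lemma 3.14, or $m$ is unbounded in Lemma 3.15.

In each case, a metaquery with the required graph, or with large enough $m$, is found by enumerating $\mathcal C$. The time for this depends only on the parameter. Statement 2 would then contradict Theorem 3.2 or the hardness of MULTICOLOURED CLIQUE. □

### 3.4 The complexity of acyclic metaqueries

Following [1], $\mathbf{MQ}$ is *acyclic* if the hypergraph with an edge $var(L)$ for each literal $L$, including the head, is acyclic. This means that the hypergraph can be emptied by repeatedly removing an edge that is isolated, or whose shared vertices all lie in one other edge.

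**Theorem 3.16** *For every fixed rational $k\in(0,1)$ and every instantiation type $T\in\{0,1,2\}$, it is $NP^{PP}$-complete to decide whether an acyclic metaquery of unrestricted arity has a type-$T$ instantiation with confidence greater than $k$.*

**Proof.** *Membership* is [1, Theorem 3.27].

*Hardness.* As in [1], we start from the following $NP^{PP}$-complete problem [16, 17]. Given a formula $\Phi(\mathbf x,\mathbf y)$ and an integer $1\le m\le2^{|\mathbf y|}$, is there an $\mathbf x$ for which at least $m$ assignments $\mathbf y$ satisfy $\Phi$? Let $f(\mathbf x)$ count the falsifying assignments $\mathbf y$, and put $q=2^{|\mathbf y|}-m+1$. The question is whether $f(\mathbf x)<q$ for some $\mathbf x$.

Write $k=\alpha/\beta$, and take a NAND circuit for $\neg\Phi$. We use an ordinary variable $S$, and an ordinary variable $U$ for each input and each gate. The head is one atom listing all these variables, and its relation is $\{(*,\dots,*)\}$. The body consists of the following literals.

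- For every circuit variable $U$, an atom $l(S,U)$, where $l=\{(b,0),(b,1),(*,*)\}$.
- For every gate, an atom on its two inputs and its output. The relation is the graph of NAND together with $(*,*,*)$.
- A unary atom on the output of the circuit, with relation $\{1,*\}$.
- For the variable $U_i$ of each input $x_i$, a literal $P_i(U_i,Z_{i,2},\dots,Z_{i,r})$. Here $P_i$ and the $Z_{i,j}$ occur nowhere else, and $r$ exceeds all other arities. The only relations of arity $r$ are $p_t=\{(t,\dots,t),(*,\dots,*)\}$ for $t=0,1$.
- A path $e(S,T_1),e(T_1,T_2),\dots,e(T_{n-1},T_n)$. The digraph $e$ has exactly $\alpha q$ walks of length $n$ from $*$, and exactly $\beta-\alpha$ from $b$.

To construct $e$, take the least $n$ such that both numbers are below $2^n$. For a number $M<2^n$, use a layered digraph whose vertices record a position, the bit read there, and whether the prefix read so far equals or is below that of $M$. Omit the final "equal" vertex. The walks of length $n$ from the start then correspond to the $M$ binary strings below $M$. The digraph has size $O(n)$.

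The metaquery is acyclic. The path can be removed from its far end, and the shared variables of every other body literal lie in the head.

Under each of the three types, $P_i$ must become $p_0$ or $p_1$, no position is added, and the order of arguments is immaterial. An instantiation thus amounts to an assignment $\mathbf x$. The body has $\alpha q$ matches with $S=*$, all of which satisfy the head. It has $(\beta-\alpha)f(\mathbf x)$ matches with $S=b$, none of which do. Finally,

$$\frac{\alpha q}{\alpha q+(\beta-\alpha)f(\mathbf x)}>\frac\alpha\beta\iff f(\mathbf x)<q.$$

This completes the reduction. □

**Theorem 3.17** *For every fixed rational $k\in(0,1)$ and $I\in\{cvr,sup\}$, it is $NP$-complete to decide whether an acyclic metaquery has a type-0 instantiation with $I>k$. Hardness holds for arity at most two.*

**Proof.** *Membership* is [1, Theorem 3.24].

*Hardness.* We reduce from MAX CUT [11]: does a graph on $\{1,\dots,n\}$ with $m$ edges have a cut of size at least $q\ge1$? We use the acyclic metaquery (3). Put

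$$z=\left\lceil\frac{2m+q}{\min(k,1-k)}\right\rceil,\qquad x=\lfloor kz\rfloor+1-q.$$

Then $x\ge0$ and $x+2m\le z$. The relation $h$ has $z$ elements: the $2m$ oriented edges, $x$ *free* elements, and further elements used nowhere else. Let $a_i=\{i\}$, and let

$$p_{i,1}=\{(t,i): t\text{ is free or an oriented edge not entering }i\},$$
$$p_{i,0}=\{(t,i): t\text{ is free or an oriented edge not leaving }i\}.$$

To each relation $r\neq h$, add $\lceil|r|/k\rceil$ tuples of new constants. These occur in no match of the body, so no target other than $h(X)$ has a fraction above $k$.

If the body has a match, then each $P_i$ becomes some $p_{i,b_i}$. The elements of $h$ that extend are the free ones and the edges oriented from $\{i:b_i=1\}$ to $\{i:b_i=0\}$. Their number exceeds $kz$ iff this cut has size at least $q$. □

## 4 Algorithms for metaquery answering

We now prove that bounded width gives polynomial time. The definitions of cores, dominance and degeneracy all involve homomorphism tests, which are $NP$-hard in general. The algorithms use a relaxation of these tests instead.

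Fix a class of arity at most $a$ and bounded width. Let $w$ be larger than both $a$ and the bound on the width. In this section literals may contain constants, which homomorphisms must fix.

**Definition 4.1** Write $S\Rightarrow S'$ if every set of literals of treewidth at most $w$ that has a homomorphism to $S$ also has one to $S'$.

The relation $S\to S'$ implies $S\Rightarrow S'$. The converse holds when $S$ is homomorphically equivalent to a set of treewidth at most $w$.

**Proposition 4.2** ([8]) *For fixed $w\ge a$, the relation $\Rightarrow$ is decidable in polynomial time.*

In [8] this is stated for relational structures, where the relation is characterized by the existential $(w+1)$-pebble game. To apply it, write $s(\mathbf t)$ as $u(s,\mathbf t)$, as in [1, Theorem 3.32], and mark each constant and relation name by its own unary predicate. Occurrences of constants and names in a test set can be split into separate marked elements. This keeps its treewidth at most $w$, because $w\ge a$.

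We also use the standard dynamic programming that decides the existence of homomorphisms, and counts them, in polynomial time when the source has bounded treewidth.

**Theorem 4.3** *For metaqueries of bounded arity and bounded $cnf$-width, $opt_{cnf}$ is computable in polynomial time.*

**Proof.** We compute two upper bounds on the optimum and return the smaller.

Let $u_1=1$ if $A\Rightarrow\mathbf{DB}$, and $u_1=0$ otherwise. This is always an upper bound. By Proposition 3.7 and the width bound, it is exact when $\mathbf{MQ}$ is degenerate.

If $B_0=\emptyset$, $|\Pi|>w$ or $tw(A_0)>w$, put $u_2=1$. Otherwise enumerate the assignments $\alpha$ of names to $\Pi$, and keep those with $\alpha(A)\Rightarrow\mathbf{DB}$. For each of them compute the confidence of $\alpha(H\leftarrow B_0)$. Once the matches of the head are projected onto the variables shared with the body, this is a quotient of two counts of bounded treewidth. Let $u_2$ be the largest value found, or 0 if no $\alpha$ is kept.

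An instantiation of positive confidence restricts to a kept $\alpha$ with the same value. So $u_2$ is an upper bound. If $\mathbf{MQ}$ is nondegenerate, then $\alpha(A)$ is homomorphically equivalent to $\alpha(core(A,var(A_0)))$, which has treewidth at most $w$. Every kept $\alpha$ then extends to an instantiation whose body has a match, and $u_2$ is exact. □

**Theorem 4.4** *Let $I\in\{cvr,sup\}$. For metaqueries of bounded arity and bounded $I$-width, $opt_I$ is computable in polynomial time.*

**Proof.** The algorithm has three steps. The second adapts the core computation of [5, Lemma 25].

1. If $A/L\Rightarrow A$ for some collapsible target $L$, return 1 if $A\Rightarrow\mathbf{DB}$, and 0 otherwise.
2. For each target $L$, *freeze* $var(L)$, treating its members as constants and names. Start from $S_L=A$, and delete literals other than $L$ as long as $A\Rightarrow S_L$ remains true. Then unfreeze. Discard $L$ if $tw(S_L)>w$, or if the component of $L$ in $S_L$ has more than $w$ predicate variables.
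3. For each remaining $L$, compute the maximum $u_L$, over all $\sigma$, of the fraction of matches of $\sigma(L)$ that extend to $\sigma(S_L)$. Return the largest $u_L$.

For step 3, enumerate the assignments to the predicate variables of the component of $L$. For each, test whether the rest of $S_L$ has a homomorphism to $\mathbf{DB}$, and test each match of $L$ for extension to the component. All three steps take polynomial time.

If $\mathbf{MQ}$ is degenerate, then step 1 applies and is correct by Proposition 3.7. Assume from now on that it is nondegenerate. Let $L$ be any target, and let $L^*$ be a maximal target that dominates it through an endomorphism $\varphi$. Then $tw(A_{L^*})<w$.

*Step 1 does not apply.* Suppose $L$ is collapsible and $A/L\Rightarrow A$. The map $\varphi$ fixes relation names and sends the component of $L^*$ into that of $L$. As the two targets have the same pattern, $L^*$ is collapsible too, and $\varphi$ induces $A/L^*\to A/L$.

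Let $S$ be the image of $A_{L^*}$ in $A/L^*$. The retraction onto $A_{L^*}$ maps the component of $L^*$ into itself, so it induces $A/L^*\to S$. Merging one set of variables raises the treewidth by at most 1, so $tw(S)\le w$. From $S\to A/L\Rightarrow A$ we get $S\to A$. Hence $A/L^*\to A$, contradicting nondegeneracy.

*The output is at least the optimum.* For a maximal target, every test in step 2 is exact. So $S_{L^*}$ is a core of $A$ relative to $var(L^*)$, it is not discarded, and $u_{L^*}=\max_\sigma fr(\sigma,L^*,\mathbf{DB})$. By (2), the optimum is attained at a maximal target.

*The output is at most the optimum.* In $A_{L^*}$, replace the variables of $L^*$ by their frozen images under $\varphi$. The resulting set has treewidth at most $w$ and maps to $A$ with $var(L)$ frozen. It therefore maps to the frozen $S_L$. Composing with the retraction gives a homomorphism $\varphi':A\to S_L$ that agrees with $\varphi$ on $var(L^*)$. The injection used for (2), applied to $\varphi'$, gives $u_L\le\max_\sigma fr(\sigma,L^*,\mathbf{DB})$. □

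This completes the proof of Theorem 3.8.

## 5 Conclusions

The table collects the results. The first two rows give the exact boundary of tractability for type-0 metaqueries of bounded arity. The last two settle the rows marked open in [1].

| Metaqueries | Instantiation type | Indices | Threshold | Combined complexity |
|---|---|---|---|---|
| Bounded arity, bounded $I$-width | 0 | $cnf$, $cvr$, $sup$ | in the input | In $P$ (Th. 4.3, 4.4) |
| Recursively enumerable, bounded arity, unbounded $I$-width | 0 | $cnf$, $cvr$, $sup$ | in the input | Not in $FPT$ unless $FPT=W[1]$ (Th. 3.8) |
| Acyclic, unrestricted arity | 0, 1, 2 | $cnf$ | any fixed rational in $(0,1)$ | $NP^{PP}$-complete (Th. 3.16) |
| Acyclic, even of arity two | 0 | $cvr$, $sup$ | any fixed rational in $(0,1)$ | $NP$-complete (Th. 3.17) |

Theorem 3.8 does not cover instantiation types 1 and 2 or classes of unbounded arity, and its lower bounds use thresholds given in the input. We leave the classification in those settings, and for a single fixed threshold, open.
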